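# A Wider Register: the ODE for SGD Holds up to Quadratic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins-Woodfin, Paquette, Paquette and Seroussi proved that streaming stochastic gradient descent (SGD) on a multi-index model with $d$-dimensional Gaussian data follows a deterministic system of ODEs, provided the number $m$ of indices is fixed. We determine how quickly $m$ may grow. For every even loss with a Lipschitz gradient, every bounded covariance, and well-spread initial and teacher weights, the same system predicts the risk per index with error $\max\{d^{-1/2},\sqrt m/d\}$, up to logarithms. It therefore remains valid for almost $d^2$ indices, although the overlap matrix it was designed to track can stop concentrating at $m\asymp d$. A convex example shows that the prediction fails at $m\asymp d^2$. Without the symmetry and spread conditions, the critical exponent is one. The proof shows that SGD is essentially a Lipschitz function of its data, and that any random matrix of this kind has nearly Gaussian outputs.

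## 1 Introduction

Predicting the progress of a learning algorithm requires a description that is simpler than the algorithm itself. In high dimensions, such a description usually comes from concentration. The risk depends on a few inner products between the parameters, and these become deterministic as the dimension $d$ grows.

For streaming SGD with a general loss and covariance, this program was carried out in [5]. There the number of student and teacher directions, which we call the *width*, is a constant. Models with many outputs or hidden units lie outside that regime. Once the width exceeds $d$, the matrix of inner products has rank at most $d$, while the ODEs may predict that it is the identity. We show that the ODEs continue to give the correct learning curve well past this point, and we locate the width at which they stop doing so.

**Key contributions:**

- We prove the deterministic equivalent of [5] with an explicit dependence on the width $m$ (Theorem 1.1). For even losses and well-spread weights it holds whenever $m\ll d^2/\log^{10}d$ (Corollary 1.2). No separability or convexity of the loss is assumed.
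- We show that the exponent $2$ is optimal, and that the optimal exponent is $1$ without these two conditions (Theorem 1.3).
- Under width-uniform versions of the hypotheses of [5], we control the whole overlap matrix in operator norm for $m\le d^{1-c}$, at essentially the optimal rate (Theorem 1.4). The main theorem of [5] is the case of fixed $m$.
- We prove a Gaussian approximation for any random matrix that is a Lipschitz image of a Gaussian vector (Proposition 5.3). It replaces concentration of the overlaps in the proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\sigma$ for the operator norm. We set $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, $\operatorname{sym}(P)=P+P^T$ and $N_B=N(0,B)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$. The constant $L\ge1$ below is independent of $d$. The widths, loss, covariance and initialization may all depend on $d$.

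**Wide linear composites.** Let $X\in\mathbb R^{d\times\ell}$ be the trained weights and $X^\star\in\mathbb R^{d\times\ell^\star}$ the teacher weights. Put $m=\ell+\ell^\star$ and $W=(X,X^\star)$. For an outer function $f:\mathbb R^m\times\mathbb R^m\to\mathbb R$, the risk is
$$\mathcal R(X)=\mathbb E f(r;\epsilon),\qquad r=(x,x^\star)=W^Ta,$$
where $a$ is a data point and $\epsilon$ is label noise.

**Streaming SGD.** Let $g=(\nabla_xf,0)\in\mathbb R^m$ and $D=\operatorname{diag}(\mathrm{Id}_\ell,0)$. With deterministic learning rates $\gamma_k/d$ and ridge parameter $\delta$, the iteration is
$$W_{k+1}=W_k-\frac{\gamma_k}{d}\bigl(a_kg_k^T+\delta W_kD\bigr),\qquad g_k=g(r_k;\epsilon_k),\quad r_k=W_k^Ta_k. \tag{1.1}$$

**Assumption 1 (Data and learning rate).** The samples $(a_k,\epsilon_k)$ are i.i.d. $N(0,K\oplus\mathrm{Id}_m)$, the matrix $W_0$ is deterministic, and $\|K\|_\sigma,\gamma_k,\delta\in[0,L]$.

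**Assumption 2 (Smoothness and scaling).** The map $g$ is $L$-Lipschitz in $(r,\epsilon)$. Moreover $\|g(0;0)\|^2\le Lm$ and $\|W_0\|^2\le Lm$.

Thus a typical column of $W_0$ has bounded norm, and the risk varies on the scale $m$.

**The deterministic equivalent.** Let $B(W)=W^TKW$. For $B\succeq0$ and $r\sim N_B$ independent of $\epsilon$, define $h$, $I$ and $J$ by
$$h(B)=\mathbb Ef(r;\epsilon),\qquad I(B)=\mathbb E[gg^T],\qquad J(B)B=\mathbb E[gr^T]. \tag{1.2}$$
Under Assumption 2 we take $J(B)=\mathbb E[gr^T]B^+$, where $B^+$ is the pseudoinverse. Note that $\mathcal R(X)=h(B(W))$.

Let $(\lambda_i,\omega_i)$ be the eigenpairs of $K$, and in continuous time write $\gamma(t)=\gamma_{\lfloor td\rfloor}$. The ODEs are
$$\dot{\mathscr B}_i=-\gamma(t)\operatorname{sym}\bigl((\lambda_iJ(\mathscr B)+\delta D)\mathscr B_i\bigr)+\gamma(t)^2\lambda_iI(\mathscr B),\qquad \mathscr B=\frac1d\sum_{i=1}^d\lambda_i\mathscr B_i, \tag{1.3}$$
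with $\mathscr B_i(0)=d\,W_0^T\omega_i\omega_i^TW_0$. This is the system of [5], in the matrix form of its Section 4, where $J=2D\nabla h$.

Our error bound depends on how much of the total variance, of order $m$, can gather in one direction.

**Assumption 3 (Spectral level).** There is a number $\Lambda\in[1,d]$, possibly depending on $d$, such that for all $B\succeq0$,
$$m\le L\Lambda d,\qquad \|W_0\|_\sigma^2\le L\Lambda,\qquad \|I(B)\|_\sigma\le L\Bigl(\|B\|_\sigma+\Lambda+\frac\Lambda m\operatorname{Tr}B\Bigr).$$

**Statistics.** Call $\psi:\mathbb R^{2m}\to\mathbb R$ *admissible* if
$$|\psi(u)-\psi(u')|\le L\|u-u'\|\bigl(\sqrt m+\|u\|+\|u'\|\bigr).$$
Set $\Psi(B)=\mathbb E\psi(r;\epsilon)$ with $r\sim N_B$. For any function $q:[0,L]\to[0,L]$, define
$$\varphi(W)=\Psi\bigl(W^Tq(K)W\bigr),\qquad \mathscr B^q(t)=\frac1d\sum_iq(\lambda_i)\mathscr B_i(t),\qquad \phi(t)=\Psi(\mathscr B^q(t)).$$
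When $f$ is admissible, the choice $\psi=f$, $q(\lambda)=\lambda$ gives the risk. Quadratic $\psi$ give overlaps, $\|X\|^2$ and $\|X-X^\star\|^2$.

**Theorem 1.1 (Learning curves at growing width).** *Suppose Assumptions 1–3 hold. Then (1.3) has a unique positive semidefinite solution for all time. For each $T>0$ and each statistic as above, w.o.p.*
$$\sup_{0\le t\le T}\ \frac1m\bigl|\varphi(W_{\lfloor td\rfloor})-\phi(t)\bigr|\le(\log d)^5\sqrt{\frac\Lambda d}.$$

The theorem needs no stopping time and no separate regularity assumption on $h$ or $I$. It has two main cases.

**Corollary 1.2 (Linear and quadratic width).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $m\le d$, the error in Theorem 1.1 is at most $(\log d)^5\sqrt{m/d}$.*

*(b) Suppose $m\le d^2$, $f(-r;-\epsilon)=f(r;\epsilon)$, and $\|W_0\|_\sigma^2\le L\max\{1,m/d\}$. Then the error is at most*
$$(\log d)^5\max\Bigl\{\frac1{\sqrt d},\frac{\sqrt m}{d}\Bigr\}.$$

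*Proof.* We check Assumption 3, enlarging $L$ if necessary. In (a), take $\Lambda=m$ and use
$$\operatorname{Tr}I(B)\le2Lm+2L^2(m+\operatorname{Tr}B). \tag{1.4}$$
In (b), take $\Lambda=\max\{1,m/d\}$. Since $g$ is odd, it is centered, and the Gaussian Poincaré inequality gives $\|I(B)\|_\sigma\le L^2(1+\|B\|_\sigma)$. ∎

A matrix with i.i.d. $N(0,1/d)$ entries satisfies the conditions on $W_0$ in (b) w.o.p.

### 1.1 The two width thresholds

Both exponents in Corollary 1.2 are sharp, already for the risk of a convex problem.

**Theorem 1.3 (Failure of the ODEs).** *Let $\theta\in(0,1]$. There are $L,c>0$ and, for all large $d$, a problem with $K=\mathrm{Id}$ and $m\asymp d^{1+\theta}$ satisfying Assumptions 1–3 with $\Lambda=d$. Its outer function is even, admissible and convex in $x$, and*
$$0\le\mathcal R(X_d)\le e^{-cd}\quad\text{w.o.p.},\qquad\text{whereas}\qquad h(\mathscr B(1))\ge cm.$$

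For $\theta=1$, this problem meets the hypotheses of Corollary 1.2(b), except that $m$ is a constant multiple of $d^2$. For small $\theta$, it shows that (a) extends to no larger power of $d$.

The overlap matrix itself has its threshold at $m\asymp d$ (see Section 2.3). Below that threshold, a Lipschitz gradient is not needed.

**Theorem 1.4 (Overlap matrix).** *Suppose Assumption 1 holds, $\|W_0\|_\sigma\le L$, and $m\le d^{1-c}$ for some $c>0$. Let $\mathcal U\ni B(W_0)$ be a relatively open set of positive semidefinite matrices. Let $J$ be any function on $\mathcal U$ satisfying (1.2) at the matrices $B(W)\in\mathcal U$. Assume that for all $M,p\ge1$, on $\{B\in\mathcal U:\|B\|_\sigma\le M\}$ and with constants independent of $d$:*

- *$J$ and $I$ are bounded and Lipschitz in operator norm;*
- *$\mathbb E\|g(r;\epsilon)\|^{2p}\le C_{M,p}\,m^p$ for $r\sim N_B$.*

*Let $\vartheta_M$ be the first time that $\mathscr B(t)$ or $B(W_{\lfloor td\rfloor})$ leaves $\mathcal U$, or that $\|\frac1d\sum_i\mathscr B_i(t)\|_\sigma\ge M$. Then for all $T,M,\varepsilon>0$, w.o.p.*
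$$\sup_{0\le t\le T\wedge\vartheta_M}\|B(W_{\lfloor td\rfloor})-\mathscr B(t)\|_\sigma\le d^\varepsilon\sqrt{m/d}.$$

For fixed $m$, these hypotheses follow from those of [5, Theorem 1.1], and our stopping time is no earlier than the one used there.

**Remark 1.5 (Scope).** All results concern Gaussian data and $O(d)$ steps. Losses whose gradient is not Lipschitz, such as phase retrieval, are covered only by Theorem 1.4. We do not treat homogenized SGD. We also do not know whether evenness can be dropped from Corollary 1.2(b).

### 1.2 Related work

**Limit theory: fixed width.** The isotropic equations go back to Saad and Solla [16] and were justified in [10]; see [4] for a general framework. Yoshida and Okada [24] wrote down the anisotropic system for the squared loss, and [5] proved it for general losses. Recent extensions to product data [9] and multi-pass SGD [8] also keep the number of indices fixed.

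**Limit theory: growing width.** For general losses, the closest result we know is that of Collins-Woodfin and Seroussi [6], which allows Gaussian mixtures with $O(\log d)$ classes.

Veiga et al. [22], followed by Arnaboldi et al. [3], treat scalar-output two-layer networks in mean-field normalization, with squared loss and isotropic data. They bound the overlaps entrywise with only logarithmic dependence on the width, so for that model they allow wider networks than we do. Their argument requires the vector field to be Lipschitz in the entrywise norm. Theorem 1.3 shows that a general smooth loss does not permit such widths.

Other works use the structure of particular wide models: networks before specialization [25], quadratic networks [11], shallow teacher–student networks [15], and multiclass logistic regression [21].

**Gaussian approximation.** Reeves [14] combined Gaussian smoothing, mutual information and Talagrand's inequality to study random projections. Converting an information bound into a coupling is also familiar from generalization theory [13]. The Wasserstein monotonicity of normalized convolution is due to Tanaka [19]. For sums of i.i.d. vectors with a spectral gap, a bound resembling the first part of Proposition 5.3 appears in [7]. Our matrices have dependent rows, and we also need to control the drift conditionally on the matrix.

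**Outline of the paper.** Section 2 gives examples, and Section 3 collects preliminaries. Section 4 proves a stability estimate and deduces Theorem 1.1 from a proposition about SGD, which is proved in Section 5. Section 6 proves Theorems 1.3 and 1.4.

## 2 Examples

In this section $\ell=\ell^\star$, and $\epsilon'$ denotes the first $\ell$ coordinates of $\epsilon$. Scalar functions act entrywise.

### 2.1 Regression and classification with many outputs

The following losses are even and admissible, and they satisfy Assumption 2. Corollary 1.2(b) therefore applies to them.

- *Linear regression on a deep teacher:* $f=\frac12\|x-F(x^\star)-\epsilon'\|^2$, where $F$ is odd with a bounded Lipschitz constant.
- *Multi-label logistic regression through frozen layers:* $f=\sum_j\log\cosh((Ux)_j)-\langle Ux,\tanh(U^\star x^\star)\rangle$, where $U,U^\star$ have bounded operator norms.
- *A nonconvex two-layer network:* $f=\frac12\|U\tanh x-U^\star\tanh x^\star\|^2$, where $U,U^\star$ have bounded absolute row and column sums.

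### 2.2 Phase retrieval with many signals

Let $f=\sum_j(x_j^2-(x_j^\star)^2)^2$. The blocks of $J$ can be taken diagonal and linear in $B$. By Wick's formula, $I(B)$ is a fixed finite sum of Hadamard products of blocks of $B$, multiplied by diagonal parts of such blocks. Since $\|P\circ Q\|_\sigma\le\|P\|_\sigma\|Q\|_\sigma$, Theorem 1.4 applies with $\mathcal U$ the whole cone.

### 2.3 Pure noise

Let $f=\langle x,\epsilon'\rangle$, $K=\mathrm{Id}$, $W_0=0$, $\gamma_k=1$ and $\delta=0$. Then $\mathscr B_{11}(1)=\mathrm{Id}_\ell$. Given $A=(a_0,\dots,a_{d-1})$, every entry of $X_d^TX_d$ has variance at least $d^{-4}\|A^TA\|^2$, whose mean is at least $1/d$. Hence
$$\mathbb E\|B(W_d)-\mathscr B(1)\|_\sigma^2\ge\ell/d.$$
So the rate in Theorem 1.4 is optimal up to $d^\varepsilon$. For $\ell>d$ the overlap matrix does not even have the predicted rank, yet Corollary 1.2(b) still applies.

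## 3 Preliminaries

By rotation we take $K$ diagonal. Let $T\ge1$ and $n=\lceil Td\rceil$, and let $\mathcal F_k$ be generated by the samples with index less than $k$. Write $B_k=B(W_k)$.

Through Section 5, Assumptions 1–3 are in force, $d$ is large, and $C$ depends only on $L$ and $T$. The letters $z,z'$ denote standard Gaussian vectors in $\mathbb R^d$, independent of everything else.

### 3.1 Concentration and transport

Let $\mathcal W$ be the quadratic Wasserstein distance and $\xi$ a standard Gaussian vector. We use the following facts.

- If $F$ is real and $\sqrt\kappa$-Lipschitz, then $\operatorname{Var}F(\xi)\le\kappa$ and $\mathbb P(|F(\xi)-\mathbb EF(\xi)|>s)\le2e^{-s^2/2\kappa}$.
- (Hanson–Wright [23].) With an absolute $c>0$,
$$\mathbb P(|\xi^TP\xi-\operatorname{Tr}P|>s)\le2\exp\bigl(-c\min\{s^2/\|P\|^2,\,s/\|P\|_\sigma\}\bigr).$$
- (Talagrand [18].) Every law $\mu$ satisfies $\mathcal W(\mu,N_{\mathrm{Id}})^2\le2\,\mathrm{KL}(\mu\,\|\,N_{\mathrm{Id}})$.

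For $m\times m$ matrices $P,Q\succeq0$, the Bures distance is
$$\mathsf b(P,Q)=\mathcal W(N_P,N_Q)=\min\{\|y-y'\|_{L^2}:\mathbb Eyy^T=P,\ \mathbb Ey'y'^T=Q\}.$$
The two expressions agree because any pair can be replaced by a centered Gaussian pair with the same second moments. Scaling and adding independent Gaussian pairs shows that $\mathsf b^2$ is positively homogeneous and subadditive in $(P,Q)$, and hence convex. The Araki–Yamagami [2] and Powers–Størmer [12] inequalities give
$$\tfrac12\|P^{1/2}-Q^{1/2}\|^2\le\mathsf b(P,Q)^2\le\|P^{1/2}-Q^{1/2}\|^2\le\sqrt m\,\|P-Q\|. \tag{3.1}$$

### 3.2 The coefficients of the ODEs

For Lipschitz $u:\mathbb R^m\to\mathbb R^m$, set $J_u(B)=\mathbb E[u(r)r^T]B^+$ with $r\sim N_B$. Thus $J=J_u$ for $u=\mathbb E_\epsilon g(\cdot\,;\epsilon)$. For deterministic $V\in\mathbb R^{d\times m}$, Gaussian regression gives
$$\mathcal L_u(V):=\mathbb E_z[z\,u(V^Tz)^T]=VJ_u(V^TV)^T. \tag{3.2}$$
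Bessel's inequality gives $\|\mathcal L_u(V)\|^2\le\mathbb E_z\|u(V^Tz)\|^2$.

**Lemma 3.1 (Width-free Lipschitz bounds).** *If $u$ is $L$-Lipschitz, then $\|J_u(B)\|_\sigma\le L$. For random $d\times m$ matrices $V,V'$ with $\Sigma=\mathbb EV^TV$ and $\Sigma'=\mathbb EV'^TV'$,*
$$\|VJ_u(\Sigma)^T-V'J_u(\Sigma')^T\|_{L^2}\le L\|V-V'\|_{L^2},\qquad \mathsf b(I(\Sigma),I(\Sigma'))\le L\|V-V'\|_{L^2}.$$

*Proof.* The matrix $J_u(B)$ vanishes on $\ker B$. For $v$ in the range of $B$, differentiating the Gaussian density gives $J_u(B)v=\frac{d}{ds}\mathbb Eu(r+sv)|_{s=0}$. This proves the norm bound.

Let $(y,y')$ be centered Gaussian with the second moments of $(V^Tz,V'^Tz)$. Then $\|y-y'\|_{L^2}=\|V-V'\|_{L^2}$, and the first quantity to be bounded equals $\|J_u(\Sigma)y-J_u(\Sigma')y'\|_{L^2}$. This vector is the coordinatewise orthogonal projection of $u(y)-u(y')$ onto the linear span of the coordinates of $y$ and $y'$. The first inequality follows. For the second, couple $g(y;\epsilon)$ with $g(y';\epsilon)$. ∎

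We represent (1.3) by a McKean–Vlasov equation, in the sense of [17]. With $Z_t$ a $d\times m$ Brownian motion, let
$$dY_t=-\gamma(t)\bigl(KY_tJ(\mathscr B(t))^T+\delta Y_tD\bigr)dt+\gamma(t)\sqrt{K/d}\;dZ_t\,I(\mathscr B(t))^{1/2}, \tag{3.3}$$
where $Y_0=W_0$ and $\mathscr B(t)=\mathbb EY_t^TKY_t$.

**Lemma 3.2 (Existence and moments).** *System (1.3) has a unique positive semidefinite solution. It is $\mathscr B_i(t)=d\,\mathbb Ey_i(t)y_i(t)^T$, where the $y_i(t)$ are the rows of $Y_t$. For $s,t\le T+1$ and $k\le n$,*
$$\mathbb E\|Y_t\|^2\le Cm,\qquad \mathbb E\|Y_t-Y_s\|^2\le Cm|t-s|,\qquad \mathbb E\|W_k\|^4\le Cm^2.$$

*Proof.* By Lemma 3.1 and (3.1), the coefficients of (3.3) are Lipschitz functions of $Y_t\in L^2$. Picard iteration gives a unique global solution, and Itô's formula gives (1.3).

Conversely, insert any positive semidefinite solution of (1.3) into the coefficients of (3.3). The rescaled row second moments of the resulting linear SDE solve the same linear ODE as that solution, so the two agree. This proves uniqueness. The bounds on $Y$ follow from $\|J\|_\sigma\le L$, (1.4) and Grönwall's inequality.

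For SGD,
$$\|W_{k+1}\|^2\le\|W_k\|^2+\frac{2L}d\|r_k\|\|g_k\|+\frac{L^2}{d^2}\|a_k\|^2\|g_k\|^2.$$
Given $\mathcal F_k$, the last two terms have $L^2$ norm at most $C(m+\|W_k\|^2)/d$. So $\mathbb E(m+\|W_k\|^2)^2$ grows by a factor of at most $1+C/d$ per step. ∎

## 4 Closing the dynamics

### 4.1 Approximate solutions and stability

Since $B_k$ need not concentrate, we work with the law of $W_k$. For a random $d\times m$ matrix $V$ with $\Sigma=\mathbb EV^TV$, define its *defect* by
$$\operatorname{def}(V)=\mathcal W\bigl(\operatorname{Law}(V^Tz),N_\Sigma\bigr)+\bigl\|V\bigl(J(V^TV)-J(\Sigma)\bigr)^T\bigr\|_{L^2}.$$
The law in the first term averages over both $V$ and $z$. Applying Lemma 3.1 to random and to deterministic matrices gives
$$|\operatorname{def}(V)-\operatorname{def}(V')|\le(2+2L)\|V-V'\|_{L^2}. \tag{4.1}$$

For random matrices $U,U'$ with rows $u_i,u_i'$, define the pseudometric
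$$\rho(U,U')^2=\sum_{i=1}^d\mathsf b\bigl(\mathbb Eu_iu_i^T,\mathbb Eu_i'u_i'^T\bigr)^2.$$
It satisfies $\rho(U,U')\le\|U-U'\|_{L^2}$. Put $\rho_k=\rho(W_k,Y_{k/d})$ and $V_k^q=q(K)^{1/2}W_k$. Subadditivity of $\mathsf b^2$ and Lemma 3.2 show that, for $s\in[k/d,(k+1)/d]$,
$$\mathcal W\bigl(\operatorname{Law}((V_k^q)^Tz),N_{\mathscr B^q(s)}\bigr)\le\operatorname{def}(V_k^q)+C\rho_k+C\sqrt{m/d}. \tag{4.2}$$

The next result shows that a small defect makes SGD an approximate solution of (1.3).

**Proposition 4.1 (Stability).** *If $\mathcal E\ge\sqrt{m/d}$ and $\operatorname{def}(K^{1/2}W_k)\le\mathcal E$ for all $k\le n$, then $\rho_k\le C\mathcal E$ for all $k\le n$.*

*Proof.* Fix $k<n$, and set $t=k/d$ and $\eta=\gamma_k/d$.

*Drift.* For a random matrix $U$, let
$$\mathcal M(U)=U-\eta\bigl(KUJ(\mathbb EU^TKU)^T+\delta UD\bigr).$$
By Lemma 3.1, $\mathcal M$ is $(1+C/d)$-Lipschitz in $L^2$. The row second moments of $\mathcal M(U)$ depend only on those of $U$. Choosing representatives with optimally coupled Gaussian rows therefore shows that $\mathcal M$ is also $(1+C/d)$-Lipschitz for $\rho$.

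Let $\bar W=\mathbb E[W_{k+1}\mid\mathcal F_k]$. By (3.2),
$$\bar W-\mathcal M(W_k)=-\eta KW_k\bigl(J(B_k)-J(\mathbb EB_k)\bigr)^T.$$
Its $L^2$ norm is at most $C\mathcal E/d$. Hence
$$\rho(\bar W,\mathcal M(Y_t))\le(1+C/d)\rho_k+C\mathcal E/d. \tag{4.3}$$

*Noise.* Let $w_i$ be the rows of $W_k$. Row $i$ of $W_{k+1}-\bar W$ is $-\eta\zeta_i$, where
$$\zeta_i=a_{k,i}\,g_k-\lambda_iJ(B_k)w_i.$$
Let $r^{(i)}$ be obtained from $r_k$ by replacing $a_{k,i}$ with an independent copy $a'$. Then $a_{k,i}\,g(r^{(i)};\epsilon_k)$ has second moment $\lambda_i\mathbb EI(B_k)$. Since $\mathbb Ea_{k,i}^2(a_{k,i}-a')^2=4\lambda_i^2$, we obtain
$$\mathsf b\bigl(\mathbb E\zeta_i\zeta_i^T,\lambda_i\mathbb EI(B_k)\bigr)\le3L\lambda_i\|w_i\|_{L^2}.$$

Put $\bar I=d\int_t^{t+1/d}I(\mathscr B(s))\,ds$. The matrix $\mathbb EI(B_k)$ is the second moment of $g(r_k;\epsilon_k)$. Because $g$ is Lipschitz, (4.2) with $q(\lambda)=\lambda$ and convexity of $\mathsf b^2$ give $\mathsf b(\mathbb EI(B_k),\bar I)\le C(\mathcal E+\rho_k)$. Therefore
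$$\eta^2\sum_i\mathsf b\bigl(\mathbb E\zeta_i\zeta_i^T,\lambda_i\bar I\bigr)^2\le\frac Cd(\mathcal E^2+\rho_k^2). \tag{4.4}$$

*Conclusion.* By Lemmas 3.1 and 3.2, $Y_{t+1/d}$ equals $\mathcal M(Y_t)$ plus the stochastic integral over this step, up to an $L^2$ error of at most $C\sqrt m\,d^{-3/2}\le C\mathcal E/d$. Row $i$ of the integral has second moment $\eta^2\lambda_i\bar I$.

In both processes the noise is orthogonal to the past, so second moments add. Subadditivity of $\mathsf b^2$, (4.3) and (4.4) yield
$$\rho_{k+1}\le\Bigl[\bigl((1+\tfrac Cd)\rho_k+\tfrac Cd\mathcal E\bigr)^2+\tfrac Cd(\mathcal E^2+\rho_k^2)\Bigr]^{1/2}+\tfrac Cd\mathcal E.$$
Using $(x+y/d)^2\le(1+1/d)x^2+2y^2/d$, we find
$$\rho_{k+1}^2\le(1+C/d)\rho_k^2+C\mathcal E^2/d.$$
Since $\rho_0=0$, the claim follows. ∎

### 4.2 Main argument

The following proposition is proved in Section 5.

**Proposition 4.2 (SGD has a small defect).** *For each $k\le n$, there is a random matrix $\widetilde W_k$ that equals $W_k$ w.o.p. and satisfies*
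$$\|\widetilde W_k\|^2\le Cm,\qquad\|W_k-\widetilde W_k\|_{L^2}\le1/d.$$
*It is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector, with $\kappa=C\Lambda(\log d)^4/d$. Moreover, for every $q:[0,L]\to[0,L]$,*
$$\operatorname{def}(V_k^q)\le\mathcal E:=C\sqrt{m\Lambda/d}\,(\log d)^{9/2}.$$

*Proof of Theorem 1.1.* Existence and uniqueness are in Lemma 3.2. Let $k=\lfloor td\rfloor$. By Propositions 4.1 and 4.2, the right side of (4.2) is at most $C\mathcal E$. Admissibility, Cauchy–Schwarz and Lemma 3.2 then give
$$|\mathbb E\varphi(W_k)-\phi(t)|\le C\sqrt m\,\mathcal E.$$
Admissibility also gives
$$|\varphi(W)-\varphi(W')|\le C\|W-W'\|\bigl(\sqrt m+\|W\|+\|W'\|\bigr).$$
Hence $|\mathbb E\varphi(W_k)-\mathbb E\varphi(\widetilde W_k)|\le C\sqrt m/d$, and $\varphi(\widetilde W_k)$ is a $C\sqrt{m\kappa}$-Lipschitz function of a standard Gaussian vector. It is therefore within $\sqrt{m\kappa}\log d\le C\mathcal E$ of its mean w.o.p.

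A union bound over $k\le n$ bounds the total error by $Cm\sqrt{\Lambda/d}\,(\log d)^{9/2}$. For large $d$, this proves the theorem. ∎

## 5 SGD is an approximate solution

### 5.1 Dependence on the data

Write $a_k=K^{1/2}z_k$ and $\xi=(z_k,\epsilon_k)_{k<n}$, so that $\xi$ is standard Gaussian. Let $A$ have columns $a_0,\dots,a_{n-1}$, and let $G_k$ have rows $g_0,\dots,g_{k-1}$. Set
$$\pi_k=\prod_{j<k}(1-\gamma_j\delta/d)\in[1/C,1],\qquad \beta_j=\frac{\gamma_j}{d\,\pi_{j+1}}\le\frac Cd.$$
Solving (1.1) gives
$$W_k=W_0\operatorname{diag}(\pi_k\mathrm{Id}_\ell,\mathrm{Id}_{\ell^\star})-\pi_k\sum_{j<k}\beta_ja_jg_j^T. \tag{5.1}$$

**Lemma 5.1 (Triangular systems).** *W.o.p., $\|A\|_\sigma^2\le Cd$ and the following holds simultaneously for all vectors $u_k$ and numbers $e_k\ge0$. If*
$$\|u_k\|\le L\Bigl\|\sum_{j<k}\beta_j\langle a_j,a_k\rangle u_j\Bigr\|+e_k\quad\text{for all }k<n,$$
*then $\sum_k\|u_k\|^2\le C\sum_ke_k^2$.*

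*Proof.* The bound on $A$ is standard [23]. Fix $\alpha\in(0,1)$, and split $\{0,\dots,n-1\}$ into at most $C/\alpha$ consecutive intervals of length at most $\alpha d$. On one interval, let $\mathsf T_{kj}=\langle a_j,a_k\rangle\mathbf 1_{j<k}$.

For unit vectors $v,v'$, the quantity $v^T\mathsf Tv'$ is a centered Gaussian quadratic form with matrix $(v_kv_j'\mathbf 1_{j<k})\otimes K$. This matrix has Frobenius norm at most $L\sqrt d$ and operator norm at most $L$. For $C_1\ge1$, Hanson–Wright gives
$$\mathbb P\bigl(|v^T\mathsf Tv'|>C_1L\sqrt\alpha\,d\bigr)\le2e^{-cC_1\alpha d}.$$
Take a union bound over two $1/4$-nets, each of size at most $9^{\alpha d}$. For a large absolute $C_1$, we get $\|\mathsf T\|_\sigma\le2C_1L\sqrt\alpha\,d$ w.o.p. Now choose $\alpha=\alpha(L,T)$ so that this implies $L\|\mathsf T\|_\sigma\max_j\beta_j\le1/2$.

Let $U_s^2$ be the sum of $\|u_k\|^2$ over interval $s$. Different intervals interact through submatrices of $A^TA$, so
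$$U_s\le\tfrac12U_s+C\sum_{s'<s}U_{s'}+\Bigl(\sum_ke_k^2\Bigr)^{1/2}.$$
Induction over the bounded number of intervals finishes the proof. ∎

**Lemma 5.2 (Lipschitz dependence).** *There is a set $\mathcal G$, containing $\xi$ w.o.p., on which for every $k\le n$ we have $\|W_k\|^2\le Cm$ and the map $\xi\mapsto W_k$ is $\sqrt\kappa$-Lipschitz, with $\kappa=C\Lambda(\log d)^4/d$.*

*Proof. Frobenius norms.* By (5.1), Lemma 5.1 applies to $u_k=g_k$ with
$$e_k=\sqrt{Lm}+L\|\epsilon_k\|+L\|W_0^Ta_k\|.$$
W.o.p. $\sum_ke_k^2\le Cdm$, and so $\|G_n\|^2\le Cdm$. Equation (5.1) also gives
$$\|W_k\|\le\|W_0\|+Cd^{-1/2}\|G_k\|,\qquad \|W_k\|_\sigma\le\|W_0\|_\sigma+Cd^{-1/2}\|G_k\|_\sigma. \tag{5.2}$$
Thus $\|W_k\|^2\le Cm$. Gaussian concentration for $\|r_k\|$ and $\|\epsilon_k\|$, conditionally on $\mathcal F_k$, now shows that w.o.p. $\|g_k\|^2\le R:=Cm\log^2d$ for all $k<n$.

*Operator norms.* We use the method of Ahlswede and Winter [1]. Let
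$$\Gamma_j=R^{-1}g_jg_j^T\mathbf 1\{\|g_j\|^2\le R\},$$
so that $e^{\Gamma_j}\preceq\mathrm{Id}+2\Gamma_j$. The Golden–Thompson inequality, $\operatorname{Tr}e^{P+Q}\le\operatorname{Tr}(e^Pe^Q)$ for symmetric $P,Q$, shows that
$$\operatorname{Tr}\exp\Bigl(\sum_{j<k}\Gamma_j\Bigr)\cdot\exp\Bigl(-\frac2R\sum_{j<k}\|I(B_j)\|_\sigma\Bigr)$$
is a nonnegative supermartingale. It starts at $m\le Ld^2$, so w.o.p. it never exceeds $e^{\log^2d}$. Consequently,
$$\|G_k\|_\sigma^2\le2\sum_{j<k}\|I(B_j)\|_\sigma+R\log^2d.$$

Put $s_k=\|G_k\|_\sigma^2/d$. Assumption 3 and (5.2) give $\|I(B_j)\|_\sigma\le C(\Lambda+s_j)$. Since $m/d\le L\Lambda$,
$$s_k\le C\Lambda\log^4d+\frac Cd\sum_{j<k}s_j.$$
Grönwall's inequality yields
$$\|W_k\|_\sigma^2+d^{-1}\|G_k\|_\sigma^2\le C\Lambda\log^4d. \tag{5.3}$$
Let $\mathcal G$ be the set on which Lemma 5.1 and all these bounds hold.

*Two data sets.* Take $\xi,\xi'\in\mathcal G$, and mark the quantities built from $\xi'$ with primes. Then
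$$W_k-W_k'=-\pi_k\sum_{j<k}\beta_j\bigl[a_j(g_j-g_j')^T+(a_j-a_j')g_j'^T\bigr], \tag{5.4}$$
and $r_k-r_k'=(W_k-W_k')^Ta_k+W_k'^T(a_k-a_k')$. Hence Lemma 5.1 applies to $u_k=g_k-g_k'$ with
$$e_k=L\Bigl\|\sum_{j<k}\beta_j\langle a_j-a_j',a_k\rangle g_j'\Bigr\|+L\|W_k'\|_\sigma\|a_k-a_k'\|+L\|\epsilon_k-\epsilon_k'\|.$$
The sums in the first term are the rows of $\mathsf T'\operatorname{diag}(\beta)G_n'$, where $\mathsf T'$ is the strictly lower triangular part of $A^T(A-A')$. Deleting entries decreases the Frobenius norm, so $\|\mathsf T'\|\le\|A\|_\sigma\|A-A'\|$. By (5.3),
$$\|G_n-G_n'\|^2\le C\sum_ke_k^2\le C\Lambda(\log d)^4\|\xi-\xi'\|^2.$$
Finally, (5.4) gives
$$\|W_k-W_k'\|\le\frac Cd\bigl(\|A\|_\sigma\|G_n-G_n'\|+\|A-A'\|\,\|G_n'\|_\sigma\bigr)\le\sqrt\kappa\,\|\xi-\xi'\|.\qquad∎$$

### 5.2 Lipschitz random matrices have small defect

One output $V^Tz$ consists of only $m$ numbers, so it carries limited information about $V$. Two outputs of the same matrix are therefore nearly independent. Their normalized sum has the same law as either one, and this forces that law to be nearly Gaussian. The next proposition makes this argument precise.

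**Proposition 5.3 (Gaussian closure).** *Let $V\in\mathbb R^{d\times m}$ be a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector $\xi$. Suppose $\|V\|^2\le\Theta\kappa m$ almost surely, where $\Theta\ge m+2$. Let $\Sigma=\mathbb EV^TV$ and $\nu=\operatorname{Law}(V^Tz)$. Then for every $L$-Lipschitz $u:\mathbb R^m\to\mathbb R^m$, with an absolute constant $C$,*
$$\mathcal W(\nu,N_\Sigma)\le C\sqrt{\kappa m}\,(\log\Theta)^{3/2},$$
$$\|\mathcal L_u(V)-VJ_u(\Sigma)^T\|_{L^2}\le CL\sqrt{\kappa m}\,(\log\Theta)^{5/2}.$$

*Proof.* Let $p=\lceil3\log_2\Theta\rceil$.

*Step 1: separating the matrix from one output.* Let $r=V^Tz$ and $\hat r=r+\sqrt\kappa\,\zeta$, with $\zeta$ an independent standard Gaussian vector in $\mathbb R^m$. Data processing and the Gaussian maximum entropy bound control the mutual information:
$$\mathrm{MI}(\xi;\hat r)\le\mathrm{MI}(r;\hat r)\le\frac m2\log\Bigl(1+\frac{\mathbb E\|r\|^2}{\kappa m}\Bigr)\le\frac m2\log(1+\Theta).$$
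Apply Talagrand's inequality to the conditional law of $\xi$ given $\hat r$. This produces a standard Gaussian vector $\xi'$, independent of $\hat r$, with $\mathbb E\|\xi-\xi'\|^2\le m\log(1+\Theta)$.

Let $V'$ be the matrix built from $\xi'$. Using fresh randomness, draw $r'$ from the conditional law of $r$ given $\hat r$. Then $V'$ and $r'$ are independent and have the laws of $V$ and $r$. Both $r$ and $r'$ are within $\sqrt{\kappa m}$ of $\hat r$ in $L^2$, so
$$\|V-V'\|_{L^2}+\|r-r'\|_{L^2}\le\Delta:=\sqrt{\kappa m}\,\bigl(2+\sqrt{\log(1+\Theta)}\bigr). \tag{5.5}$$

*Step 2: the output is nearly Gaussian.* Let $\mathcal T\mu$ be the law of $(y_1+y_2)/\sqrt2$ for independent $y_1,y_2\sim\mu$. Taking two independent optimal couplings shows that $\mathcal T$ does not increase $\mathcal W$ between centered laws.

The vector $(r+V^Tz')/\sqrt2$ has law $\nu$, while $(r'+V'^Tz')/\sqrt2$ has law $\mathcal T\nu$. By (5.5), $\mathcal W(\nu,\mathcal T\nu)\le\Delta$. Hence $\mathcal W(\nu,\mathcal T^p\nu)\le p\Delta$.

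The law $\mathcal T^p\nu$ is the mixture of the laws $N_{\bar B}$, where $\bar B$ is the average of $2^p$ independent copies of $V^TV$. By (3.1),
$$\mathcal W(\mathcal T^p\nu,N_\Sigma)^2\le\sqrt m\,\mathbb E\|\bar B-\Sigma\|\le\sqrt m\,2^{-p/2}\Theta\kappa m\le\kappa m.$$
Thus $\mathcal W(\nu,N_\Sigma)\le(p+1)\Delta$, which is the first claim.

*Step 3: one smoothing step.* For an $L$-Lipschitz map $v$ and $\bar r\sim N_\Sigma$, define
$$(P_Vv)(y)=\sqrt2\,\mathbb E_{z'}v\Bigl(\frac{y+V^Tz'}{\sqrt2}\Bigr),\qquad (Pv)(y)=\sqrt2\,\mathbb Ev\Bigl(\frac{y+\bar r}{\sqrt2}\Bigr).$$
Both maps are $L$-Lipschitz. The vector $z''=(z+z')/\sqrt2$ is standard Gaussian, and $\mathbb E[z\mid z'']=z''/\sqrt2$. Therefore $\mathcal L_{P_Vv}(V)=\mathcal L_v(V)$.

Set $F(V,y)=(P_Vv-Pv)(y)$. Bessel's inequality gives
$$\|\mathcal L_v(V)-\mathcal L_{Pv}(V)\|_{L^2}\le\|F(V,r)\|_{L^2}.$$
The map $F$ is $L$-Lipschitz in $V$ and $2L$-Lipschitz in $y$. By (5.5), the right side is at most $\|F(V',r')\|_{L^2}+2L\Delta$.

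For fixed $y$, we have $\|\mathbb EF(V',y)\|\le L\,\mathcal W(\nu,N_\Sigma)$. Each of the $m$ coordinates of $F(V',y)$ has variance at most $L^2\kappa$. Since $V'$ and $r'$ are independent, we conclude that
$$\|\mathcal L_v(V)-\mathcal L_{Pv}(V)\|_{L^2}\le L(p+4)\Delta. \tag{5.6}$$

*Step 4: repeated smoothing leaves an affine map.* We have
$$(P^pu)(y)=2^{p/2}\,\mathbb Eu\bigl(2^{-p/2}y+\sqrt{1-2^{-p}}\,\bar r\bigr).$$
By Mehler's formula, $P^p$ multiplies the Hermite component of degree $j$ in $L^2(N_\Sigma)$ by $2^{-p(j-1)/2}$. So the remainder
$$w(y)=(P^pu)(y)-2^{p/2}\mathbb Eu(\bar r)-J_u(\Sigma)y$$
satisfies $\|w(\bar r)\|_{L^2}\le2^{-p/2}L\sqrt{\operatorname{Tr}\Sigma}\le L\Delta$.

By Lemma 3.1, $w$ is $2L$-Lipschitz. Step 2 then gives $\|w(r)\|_{L^2}\le L(2p+3)\Delta$. Since $\mathcal L_w(V)=\mathcal L_{P^pu}(V)-VJ_u(\Sigma)^T$, Bessel's inequality bounds the $L^2$ norm of this difference by the same quantity. Adding (5.6) for $v=u,Pu,\dots,P^{p-1}u$ gives a total of at most $CLp^2\Delta$, which is the second claim. ∎

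*Proof of Proposition 4.2.* By Kirszbraun's theorem, the restriction of $W_k$ to $\mathcal G$ extends to a $\sqrt\kappa$-Lipschitz map on the whole space. Compose this extension with the projection onto the Frobenius ball of radius $\sqrt{Cm}$, and call the result $\widetilde W_k$. It equals $W_k$ on $\mathcal G$. Lemma 3.2 gives
$$\|W_k-\widetilde W_k\|_{L^2}\le C\sqrt m\,\mathbb P(\xi\notin\mathcal G)^{1/4}\le1/d.$$
Apply Proposition 5.3 to $q(K)^{1/2}\widetilde W_k$, with $L\kappa$ in place of $\kappa$, $\Theta=d^3$ and $u=\mathbb E_\epsilon g$. By (3.2), this bounds the defect of that matrix. Inequality (4.1) transfers the bound to $V_k^q$. ∎

## 6 Width thresholds

### 6.1 Failure of the ODEs: proof of Theorem 1.3

We construct a convex set that contains the outputs of SGD but is far from the Gaussian vector predicted by the ODEs.

**The teacher.** Let $p=\lceil d^\theta\rceil$ and $\ell=\ell^\star=\lceil C_0dp\rceil$, where $C_0\ge1$ is chosen below. Choose $U\in\mathbb R^{p\times\ell}$ with unit columns $u_j$ such that
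$$\|U\|_\sigma^2\le C\ell/p,\qquad|\langle u_i,u_j\rangle|\le p^{-1/3}\quad(i\ne j).$$
Independent uniform columns have these properties with probability tending to one [23]. Let $X^\star$ be $U$ padded with zero rows. Take $X_0=0$, $K=\mathrm{Id}$, $\gamma_k=1$ and $\delta=0$.

The function $\chi(s)=\sin s-e^{-1/2}s$ is odd and $2$-Lipschitz. For jointly Gaussian standard normals $Z,Z'$ with correlation $\varrho$,
$$\mathbb EZ\chi(Z)=0,\qquad\mathbb E\chi(Z)\chi(Z')=e^{-1}(\sinh\varrho-\varrho).$$
In particular, $\chi(x^\star)$ is uncorrelated with every vector that is jointly Gaussian with $x^\star$.

Fix an odd integer $j_0>6/\theta$. For large $d$ we have $\ell p^{-j_0/3}\le1/2$, so the Hadamard power $(U^TU)^{\circ j_0}$ is at least $\frac12\mathrm{Id}$ by diagonal dominance. All Hadamard powers of $U^TU$ are positive semidefinite. Expanding $\sinh$ therefore gives
$$\mathbb E\chi(x^\star)\chi(x^\star)^T\succeq c_0\mathrm{Id},\qquad c_0=\frac1{2e\,j_0!}. \tag{6.1}$$
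This constant does not depend on $C_0$.

**The loss.** Define a symmetric compact convex set and an outer function by
$$\mathcal C=6\sqrt d\,\operatorname{conv}\{\chi(U^Tb):\|b\|\le2\sqrt p\},\qquad f=\tfrac12\operatorname{dist}(x,\mathcal C)^2-\langle x,\chi(x^\star)\rangle.$$
This $f$ is even, admissible and convex in $x$. Its gradient in $x$ is $v(x)-\chi(x^\star)$, where $v(x)=x-\operatorname{Proj}_{\mathcal C}x$ is $1$-Lipschitz. Assumptions 1–3 hold with $\Lambda=d$, the bound on $I$ following as in Corollary 1.2(b). The second term of $f$ contributes nothing to $\mathcal R(X)$ or to $h(\mathscr B(t))$.

**SGD.** W.o.p., the matrix $(a_0,\dots,a_{d-1})$ has operator norm at most $3\sqrt d$, its columns have norm at most $2\sqrt d$, and their first $p$ coordinates have norm at most $2\sqrt p$. Work on this event, and put
$$\hat X_k=\frac1d\sum_{j<k}a_j\,\chi(X^{\star T}a_j)^T,\qquad k\le d.$$
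If $\|a\|\le2\sqrt d$, then $\frac1d\sum_{j<k}|\langle a_j,a\rangle|\le6\sqrt d$, and so $\hat X_k^Ta\in\mathcal C$. Hence $v(\hat X_k^Ta_k)=0$, and induction gives $X_k=\hat X_k$.

Since $0\in\mathcal C$ and $\|X_d\|$ is polynomially bounded,
$$0\le\mathcal R(X_d)\le\tfrac12\|X_d\|^2\,\mathbb E\bigl[\|a\|^2\mathbf 1\{\|a\|>2\sqrt d\}\bigr]\le e^{-cd}.$$

**The ODEs.** The block $\mathscr B_{22}=U^TU$ is constant. Let $J_0(t)=J_v(\mathscr B_{11}(t))$, which has operator norm at most $1$. Averaging (1.3) over $i$ gives
$$\dot{\mathscr B}_{12}=-J_0\mathscr B_{12},\qquad\dot{\mathscr B}_{11}=-\operatorname{sym}(J_0\mathscr B_{11})+I_{11}.$$
Thus $\mathscr B_{12}\equiv0$, so $x$ and $x^\star$ are independent under $N_{\mathscr B(t)}$. By (6.1), $I_{11}\succeq c_0\mathrm{Id}$. The propagators of $-J_0$ within $[0,1]$ have singular values at least $e^{-1}$. Duhamel's formula now gives $\mathscr B_{11}(1)\succeq\tau^2\mathrm{Id}$, where $\tau=\sqrt{c_0}/e$.

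Write $x\sim N_{\mathscr B_{11}(1)}$ as $\tau\zeta+x'$, with $\zeta$ standard Gaussian and $x'$ independent of $\zeta$. The Sudakov–Fernique inequality [23] says that a centered Gaussian process with smaller increments in $L^2$ has a smaller expected supremum. Since $\chi$ is $2$-Lipschitz,
$$\mathbb E\sup_{y\in\mathcal C}\langle\zeta,y\rangle\le12\sqrt d\;\mathbb E\sup_{\|b\|\le2\sqrt p}\langle\zeta,U^Tb\rangle\le24\sqrt{dp\ell}.$$
Choose $C_0=(48/\tau)^2$, so that this is at most $\tau\ell/2$. Take expectations in
$$\|\zeta\|\operatorname{dist}(x,\mathcal C)\ge\langle\zeta,x\rangle-\sup_{y\in\mathcal C}\langle\zeta,y\rangle.$$
Cauchy–Schwarz gives $\mathbb E\operatorname{dist}(x,\mathcal C)^2\ge\tau^2\ell/4$. Therefore $h(\mathscr B(1))\ge\tau^2m/16$. ∎

### 6.2 The overlap matrix: proof of Theorem 1.4

We follow the martingale strategy of [5], with powers of $K$ in place of resolvents. We use the matrix Freedman inequality [20] in the following form. Suppose a symmetric $m\times m$ martingale starts at zero, and that its increments and its predictable quadratic variation have operator norms at most $R$ and $v$, respectively. Then its operator norm ever reaches $s$ with probability at most
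$$2m\exp\Bigl(-\frac{s^2/2}{v+Rs/3}\Bigr).$$

Constants may now depend on $M$ and on the constants in the hypotheses. We may assume $\varepsilon<c/2$ and $\vartheta_M>0$. Put $N=d^{\varepsilon/3}$ and $Q_j=(K/L)^j$, and define
$$S_j(k)=W_k^TQ_jW_k,\qquad\mathscr S_j(t)=\frac1d\sum_i(\lambda_i/L)^j\mathscr B_i(t).$$
Then $B_k=LS_1(k)$ and $\mathscr B=L\mathscr S_1$. Equation (1.3) gives
$$\dot{\mathscr S}_j=-\gamma(t)\operatorname{sym}\bigl(LJ(\mathscr B)\mathscr S_{j+1}+\delta D\mathscr S_j\bigr)+\gamma(t)^2\frac{\operatorname{Tr}KQ_j}{d}I(\mathscr B). \tag{6.2}$$
Before $\vartheta_M$, we have $\|\mathscr S_j\|_\sigma\le M$ and $\|\dot{\mathscr S}_j\|_\sigma\le C$ for every $j$.

Let $k_*$ be the first $k$ with $B_k\notin\mathcal U$ or $\|W_k\|_\sigma^2>M+1$. Fix $j\le d$ and $k<k_*$, and set
$$\eta=\gamma_k/d,\qquad E=\mathrm{Id}-\eta\delta D,\qquad b=EW_k^TQ_ja_k,\qquad \alpha=a_k^TQ_ja_k.$$
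Then
$$S_j(k+1)=ES_j(k)E+\Gamma,\qquad\Gamma=-\eta\operatorname{sym}(g_kb^T)+\eta^2\alpha\,g_kg_k^T.$$

Let $\hat\Gamma$ equal $\Gamma$ on the event
$$\|g_k\|^2\le Nm,\qquad\|b\|^2\le Nm,\qquad|\alpha-\operatorname{Tr}KQ_j|\le N\sqrt d,$$
and zero otherwise. By the moment hypothesis, Gaussian concentration and Hanson–Wright, this event has overwhelming conditional probability. We have
$$\|\hat\Gamma\|_\sigma\le\frac{CNm}d,\qquad\hat\Gamma^2\preceq\frac{CNm}{d^2}\bigl(g_kg_k^T+bb^T\bigr).$$
The conditional means of $g_kg_k^T$ and $bb^T$ have bounded operator norm. We may thus apply Freedman's inequality with $R,v\le CNm/d$. It shows that w.o.p. the partial sums of $\hat\Gamma-\mathbb E[\hat\Gamma\mid\mathcal F_k]$, up to step $n\wedge k_*$, have operator norm at most $N^2\sqrt{m/d}$, for all $j\le d$.

Gaussian regression and (1.2) give, in operator norm,
$$\mathbb E[\hat\Gamma\mid\mathcal F_k]=-\eta L\operatorname{sym}\bigl(J(B_k)S_{j+1}(k)\bigr)+\eta^2\operatorname{Tr}(KQ_j)I(B_k)+O(Nd^{-3/2}).$$
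Here the truncation error is negligible by Cauchy–Schwarz.

Define $e_k=\max_{j\le d}2^{-j}\|S_j(k)-\mathscr S_j(k/d)\|_\sigma$. Compare with (6.2), using the bounds on $J$ and $I$. For $k\le k_*$ with $k/d\le T\wedge\vartheta_M$, we obtain
$$e_k\le CN^2\sqrt{m/d}+\frac Cd\sum_{k'<k}\bigl(e_{k'}+2^{-d}+d^{-1}\bigr).$$
The term $2^{-d}$ accounts for the index $j+1=d+1$, and $d^{-1}$ for the time discretization.

Grönwall's inequality gives $e_k\le CN^2\sqrt{m/d}=o(1)$. The case $j=0$ shows that the norm condition defining $k_*$ is never triggered in this range. The case $j=1$, together with $\|\dot{\mathscr S}_1\|_\sigma\le C$, proves the theorem. ∎
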